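# Second-order points under degenerate equality constraints: optimizing on a regular layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find an approximate second-order critical point under smooth equality constraints, in the Riemannian sense of Goyens, Eftekhari and Boumal. Their bound $\mathcal O(\varepsilon^{-3})$ requires the constraint Jacobian to have full rank throughout a compact neighborhood of the feasible set. We remove this requirement and improve the bound to $\mathcal O(\varepsilon^{-\delta})$ for every $\delta>0$. It suffices that the Jacobian have full rank at one feasible point, or that the constraints be analytic with full rank somewhere. A single constraint needs no rank condition at all. For data with finitely many derivatives, we obtain an explicit exponent and prove that no deterministic method can lower it. The constants depend on the dimension.

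## 1 Introduction

Given $f\colon\mathbb R^n\to\mathbb R$ and $h\colon\mathbb R^n\to\mathbb R^m$, we study the problem
$$\min_x f(x)\quad\text{subject to}\quad h(x)=0.\tag{P}$$
We write $\mathcal M=h^{-1}(0)$ for the feasible set and $d=n-m$. Our goal is to compute approximate second-order points when $\mathcal M$ may be singular. Earlier work is discussed in Appendix A.

Goyens, Eftekhari and Boumal (2022) measure the criticality of a nearly feasible point on the level set of $h$ through that point, which they call a layer. By minimizing Fletcher's augmented Lagrangian, they reach gradient tolerance $\varepsilon_1$ and curvature tolerance $\varepsilon_2+\mathcal O(\varepsilon_1)$ in $\mathcal O(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$ iterations. They assume that $f$ and $h$ are $C^\infty$, that $\mathcal C=\{x:\|h(x)\|\le R\}$ is compact, that a point of $\mathcal C$ is given, and that
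$$\sigma_{\min}(\mathrm Dh(x))\ge\underline\sigma>0\quad\text{for all }x\in\mathcal C.\tag{LICQ}$$
They single out the last condition as the principal limitation of their result. The recent improvement by Dimou and O'Neill (2026) also assumes linear independence of the constraint gradients.

We keep the notion of criticality and dispense with (LICQ) and with the initial point. The method has two phases. The first uses a quantitative Sard theorem to find a nearly feasible layer that is regular, though possibly very ill-conditioned. The second confines a descent method to smaller and smaller pieces of that layer. Its cost involves only a small power of the condition number, and this power tends to zero as the smoothness grows.

### 1.1 Assumptions

**A1.** The set $\mathcal M$ is nonempty, and $\mathcal C\subset[0,1]^n$ for some $R\in(0,1]$.

**A2.** There are an integer $p\ge2$ and a constant $K\ge1$ such that, on $[-2,3]^n$, the derivatives of $f$ and $h$ of orders $1,\dots,p$ are bounded by $K$, and those of order $p$ are $K$-Lipschitz.

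Any compact $\mathcal C$ fits in the unit cube after a translation and a dilation, which change the tolerances by constant factors. Data of class $C^\infty$ satisfy A2 for every $p$. The algorithm is given the cube, $p$ and $K$.

Fix tolerances $\varepsilon_0\in(0,R]$ and $\varepsilon_1,\varepsilon_2\in(0,1]$. In place of (LICQ), we use the volume of the nearly feasible values of $h$:
$$V(\varepsilon_0)=\operatorname{vol}_m\{h(x):\|h(x)\|\le\varepsilon_0/2\}\le\varepsilon_0 .$$

**A3.** $V(\varepsilon_0)>0$.

This holds as soon as $\mathrm Dh$ has rank $m$ at one point with $\|h(x)\|<\varepsilon_0/2$. Definition 1.1 below requires rank $m$ at the output. Thus, up to a factor in $\varepsilon_0$, A3 is necessary for a solution to exist. In most cases $V$ is polynomially large.

**Proposition 1.1.** *Let $h$ be $C^\infty$ and satisfy A1. Suppose that $m=1$, or that $\det(\mathrm Dh\,\mathrm Dh^*)$ has a nonzero Taylor series at some point of $\mathcal M$. Then there are $k,C>0$ such that $V(\varepsilon_0)\ge\varepsilon_0^k/C$ for all $\varepsilon_0\in(0,R]$.*

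*Proof.* If $m=1$, then $h$ takes the value $0$ and a value outside $[-R,R]$, so $V(\varepsilon_0)\ge\varepsilon_0/2$.

In the other case there are $\bar x\in\mathcal M$, a unit vector $u$ and $k'\ge0$ such that $\sigma:=\sigma_{\min}(\mathrm Dh(\bar x+tu))\ge t^{k'}/C$ for small $t>0$. Take $t=\varepsilon_0/(4K)$, so that $\|h(\bar x+tu)\|\le\varepsilon_0/4$. By Lemma 2.1 below, the image of $h$ contains the ball of radius $\sigma^2/(8K)$ around $h(\bar x+tu)$. This proves the claim for small $\varepsilon_0$, and $V$ is nondecreasing. ∎

The Taylor series condition holds if $\mathrm Dh$ has rank $m$ at one feasible point. It also holds if $h$ is analytic and $\mathrm Dh$ has rank $m$ at one point of $\mathbb R^n$.

**Example (singular matrices).** On square matrices of size at least three, let $h(X)=(\|X\|_{\mathrm F}^2-1,\det X)$. The Jacobian loses rank at feasible matrices of corank two or more, so (LICQ) fails for every $R$. It has full rank at feasible matrices of corank one, so Proposition 1.1 applies after rescaling.

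### 1.2 Optimality conditions on layers

If $\mathrm Dh(x)$ has rank $m$, the layer $\mathcal M_x=\{y:h(y)=h(x)\}$ is a manifold near $x$. Let $\mathrm{Proj}_x$ be the orthogonal projector onto $\ker\mathrm Dh(x)$, and let $\lambda(x)=(\mathrm Dh(x)^*)^\dagger\nabla f(x)$. The Riemannian derivatives of $f$ on the layer are
$$\operatorname{grad}_{\mathcal M_x}f(x)=\mathrm{Proj}_x\nabla f(x),\qquad \operatorname{Hess}_{\mathcal M_x}f(x)=\mathrm{Proj}_x\Big(\nabla^2f(x)-\sum_i\lambda_i(x)\nabla^2h_i(x)\Big)\mathrm{Proj}_x .\tag{1.1}$$

**Definition 1.1** (Goyens et al., 2022). A point $x$ with $\operatorname{rank}\mathrm Dh(x)=m$ is an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP (approximate second-order critical point) if
$$\|h(x)\|\le\varepsilon_0,\qquad\|\operatorname{grad}_{\mathcal M_x}f(x)\|\le\varepsilon_1,\qquad\operatorname{Hess}_{\mathcal M_x}f(x)\succeq-\varepsilon_2\,\mathrm{Id}.$$

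These conditions imply the usual approximate conditions on the Lagrangian, in which any multiplier is allowed. The converse is false.

### 1.3 Contributions

We assume $d\ge2$; Remark 4.1 covers smaller $d$. Set
$$q=p+1,\qquad \eta=\min\{\varepsilon_1^{1/p},\varepsilon_2^{1/(p-1)}\},\qquad \alpha=\begin{cases}p/(p+1),&d=2,\\[2pt] (p+1)(d-1)/(d+p),&d\ge3.\end{cases}$$

- We bound the complexity of computing a SOCP without (LICQ). The main result is Theorem 4.2.

  **Theorem 1.2 (informal statement).** *Under A1–A3 with $p>d$, an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP can be computed from $\mathcal O\big(V(\varepsilon_0)^{-6n/(p-d)}\,\eta^{-\alpha}\big)$ values of $f$ and $h$.*

- For $C^\infty$ data as in Proposition 1.1, an $(\varepsilon,\varepsilon,\varepsilon)$-SOCP therefore costs $\mathcal O(\varepsilon^{-\delta})$ evaluations for every $\delta>0$ (Corollary 4.3). This includes every problem covered by Goyens et al.

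- Under (LICQ), the bound is $\mathcal O(\eta^{-\alpha}+\log\log(4/\varepsilon_0))$ for every $p\ge2$ (Corollary 3.4).

- No deterministic algorithm achieves a smaller exponent of $1/\eta$, even under (LICQ) and with access to all derivatives (Theorem 5.1). A power of $1/V$ with exponent of order $n/p$ is also unavoidable (Proposition 5.2).

We count evaluations. The remaining operations are semialgebraic computations on known polynomials, and they are expensive. The constants grow at least exponentially with $n$, so dimension-free bounds remain preferable for large $n$ and moderate accuracy.

| Paper | Condition on the constraints | Target points | Complexity |
|---|---|---|---|
| This work, $C^\infty$ data | as in Proposition 1.1 | Definition 1.1 | $\mathcal O(\varepsilon^{-\delta})$, any $\delta>0$ |
| This work, $p=2$, $d\ge3$ | LICQ | Definition 1.1 | $\mathcal O(\varepsilon^{-3(d-1)/(d+2)})$ |
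| Goyens et al. (2022) | LICQ | Definition 1.1 | $\mathcal O(\varepsilon^{-3})$ |
| Dimou and O'Neill (2026) | LICQ | Lagrangian | $\mathcal O(\varepsilon^{-3})$ |
| He et al. (2023) | no qualification | Lagrangian | $\widetilde{\mathcal O}(\varepsilon^{-7})$ |

*Table 1: Bounds for second-order points when all tolerances equal $\varepsilon$. The constants in the first two rows depend on the dimension.*

## 2 Properties of regular layers

In Sections 2–4, $C$ denotes a constant that depends only on $n,p,K$ and may change from line to line.

**Definition 2.1.** Let $0<\gamma\le1$. A level $c\in\mathbb R^m$ is *$\gamma$-regular* if the layer $\mathcal M^c=h^{-1}(c)$ is nonempty, and every $x$ with $\|h(x)-c\|\le\gamma^2$ lies in $\mathcal C$ and satisfies $\sigma_{\min}(\mathrm Dh(x))\ge\gamma$.

We fix such a level in Sections 2 and 3, and set
$$\theta=\theta_0\,\gamma^{3/(p-1)},\qquad r=\theta\eta,\qquad \mathcal T=\{x:\|h(x)-c\|\le r^q\}.$$
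Here $\theta_0\le10^{-3}$ depends only on $n,p,K$. It is chosen so that finitely many inequalities of the form $C\theta^{p-1}\le\gamma^3$ hold, in each of which $C$ is independent of $\theta_0$.

### 2.1 Polynomial models and Newton steps

Let $Q(z,s)=\{y:\|y-z\|_\infty\le s\}$. Fix $\binom{n+p}{p}$ points of $[-1,1]^n$, including $0$, that are unisolvent for polynomials of degree $p$. Interpolating at their rescaled copies in $Q=Q(z,s)\subset[-2,3]^n$ gives polynomials $f_Q$ and $h_Q$. Interpolation reproduces the Taylor polynomial and is a bounded operator on the reference cube. Hence there is $A=A(n,p,K)\ge1$ with
$$\|\mathrm D^k(f-f_Q)\|,\ \|\mathrm D^k(h-h_Q)\|\le As^{q-k}\quad\text{on }Q,\qquad k=0,1,2.\tag{2.1}$$

We also use the following standard form of Newton's method.

**Lemma 2.1.** *Let $g$ be a $C^2$ map into $\mathbb R^m$ with $\sigma_{\min}(\mathrm Dg(x))\ge\sigma$, and with $\|\mathrm D^2g\|\le K'$ on the ball of radius $\sigma/(2K')$ around $x$. Suppose $e=\|g(x)-c\|\le\sigma^2/(8K')$. Then the iteration $y\leftarrow y-\mathrm Dg(y)^\dagger(g(y)-c)$, started at $x$, stays within $4e/\sigma$ of $x$. It converges to a solution of $g=c$ at which $\mathrm Dg$ has rank $m$. The quantity $\nu=2K'\|g(y)-c\|/\sigma^2$ satisfies $\nu^+\le\nu^2$ at each step.*

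*Proof.* On the ball, $\sigma_{\min}(\mathrm Dg)\ge\sigma/2$. A step therefore has length at most $2\|g(y)-c\|/\sigma$, and Taylor's formula gives $\nu^+\le\nu^2$. Initially $\nu\le1/4$, so the step lengths sum to at most $4e/\sigma\le\sigma/(2K')$. ∎

To *restore* a point is to apply this iteration with $g=h$ until the point lies in $\mathcal T$. For $Q=Q(z,s)$ with $r\le s\le\theta$, let
$$Z_Q=\{y\in Q:\|h_Q(y)-c\|\le2As^q\}.$$
By (2.1), $\mathcal T\cap Q\subset Z_Q$, and $\|h-c\|\le3As^q\le\gamma^2/(8K)$ on $Z_Q$. Lemma 2.1 then gives
$$\operatorname{dist}(y,\mathcal M^c)\le12As^q/\gamma\le s\qquad\text{for all }y\in Z_Q,\tag{2.2}$$
and restoring $y$ moves it by at most $12As^q/\gamma$.

The procedure $\mathrm{Probe}(z,s)$ minimizes $f_Q$ over $Z_Q$ and restores the minimizer. It returns nothing if $Z_Q$ is empty. Put $\Gamma=14KA/\gamma$.

**Lemma 2.2.** *Let $r\le s\le\theta\eta^{1/d}$. Then $\mathrm{Probe}(z,s)$ uses at most $C\log\log(1/\theta)$ evaluations. Its output $y$ satisfies $y\in\mathcal T$, $\|y-z\|_\infty\le2s$, and*
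$$f(y)\le f(w)+\Gamma s^q\qquad\text{for all }w\in\mathcal T\cap Q(z,s).$$

*Proof.* The model errors contribute $2As^q$. By (2.2), restoration moves the point by at most $s$ and changes $f$ by at most $12KAs^q/\gamma$. It starts from $\nu\le6KAs^q/\gamma^2\le\eta^{1/d}/4$ and has ended once $\nu\le\theta^q\eta^q$. This takes at most $C\log\log(1/\theta)$ squarings. ∎

### 2.2 Size of a regular layer

The layer is only guaranteed to look flat at distances below $\gamma$. We can nevertheless control its size up to distance $\theta$, which is much larger when $p$ is large. We use the following fact (Yomdin and Comte, 2004, Chapter 5).

**(Y1)** A semialgebraic set of dimension at most $d$, contained in a cube of side $\rho$, is covered by $C'(\rho/s)^d$ balls of radius $s$ whenever $s\le\rho$. The constant $C'$ depends only on $n$ and on the number and degrees of the defining polynomials.

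**Proposition 2.3.** *For $0<s\le\rho\le1$, the part of $\mathcal M^c$ in a cube of side $\rho$ is covered by $C\theta^{-m}(\rho/s)^d$ cubes of side $s$.*

*Proof.* We treat three ranges of scales. The general case follows by applying them in succession.

If $s\ge\theta$, the whole cube is covered by $C(\rho/s)^n\le C\theta^{-m}(\rho/s)^d$ cubes of side $s$.

Suppose $\gamma\le s\le\rho\le\theta$, and let $Q$ be the concentric cube of half-side $\rho$. At a point $w\in\mathcal M^c$ of the original cube, (2.1) gives $\|h_Q(w)-c\|\le A\theta^q$ and $\sigma_{\min}(\mathrm Dh_Q(w))\ge\gamma/2$. Also $\|\mathrm D^2h_Q\|\le2K$ on $Q$. By Lemma 2.1 with $g=h_Q$, the point $w$ is within $\gamma\le s$ of
$$\{y\in Q:h_Q(y)=c,\ \operatorname{rank}\mathrm Dh_Q(y)=m\}.$$
This set is semialgebraic of dimension at most $d$. By (Y1), $C(\rho/s)^d$ cubes suffice.

Suppose $\rho\le\gamma$. Cover the relevant part of $\mathcal M^c$ by $C$ balls of radius $\gamma/(2K)$ with centers $w_0\in\mathcal M^c$. For $w,w'\in\mathcal M^c$ in one ball, $\|\mathrm Dh(w_0)(w-w')\|\le\frac\gamma2\|w-w'\|$. The component of $w-w'$ normal to $\ker\mathrm Dh(w_0)$ thus has norm at most $\frac12\|w-w'\|$. Hence the projection onto this $d$-dimensional kernel shrinks distances by a factor of at most two, and $C(\rho/s)^d$ cubes suffice. ∎

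Locating the layer to accuracy $s$ takes far fewer evaluations than sampling it with mesh $s$.

**Lemma 2.4.** *Let $B\subset[0,1]^n$ be a cube of side $\rho$, and let $s=\theta\bar s$ with $\eta\le\bar s\le\rho$. Consider a grid of closed cells of side $s$. Using*
$$C\theta^{-n}(\rho/\bar s)^{d-1}+C\log(2/\eta)$$
*evaluations, one can mark at most $C\theta^{-m}(\rho/s)^d$ cells, including all those that meet $\mathcal T\cap B$.*

*Proof.* Let $t=\theta\bar s^{1/q}\in[r,\theta]$. Cover $B$ by grid cubes of half-side $2^kt\in(\theta/2,\theta]$. Discard each cube $Q$ with $Z_Q\cap B=\emptyset$, split the others into $2^n$ cubes, and repeat down to half-side $t$. Let $Y$ be the union of the final sets $Z_Q\cap B$, and mark the cells that meet $Y$.

The set $Y$ contains $\mathcal T\cap B$. By (2.2), it lies within $12At^q/\gamma\le s$ of $\mathcal M^c$, so Proposition 2.3 bounds the number of marked cells.

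In the same way, the number of surviving cubes of half-side $t'$ is at most $C\theta^{-m}(\rho/t')^d$ if $t'\le\rho$. It is at most $C$ otherwise. The cost is therefore at most $C(\theta^{-n}+\log(2/\eta)+\theta^{-m}(\rho/t)^d)$. Finally, $(\rho/t)^d\le\theta^{-d}(\rho/\bar s)^{d/q}$ and $d/q\le d-1$. ∎

### 2.3 Approximate second-order criticality

Call $x\in\mathcal T$ *stalled* if $f(w)\ge f(x)-4\Gamma r^q$ for all $w\in\mathcal T\cap Q(x,r)$. With $Q=Q(x,r)$, the procedure $\mathrm{Finish}(x)$ solves
$$\min_y\ F(y):=f_Q(y)+24\Gamma r^{p-1}\|y-x\|^2\quad\text{subject to}\quad h_Q(y)=h(x),\ \ \|y-x\|\le r/2.\tag{2.3}$$
It then applies Newton's method for $h=c$ to the minimizer until $\|h\|\le\varepsilon_0$.

**Proposition 2.5.** *Suppose that $c=0$ or $\|c\|+\gamma^2\le\varepsilon_0$. If $x$ is stalled, then $\mathrm{Finish}(x)$ returns an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP after at most $C\log\log(4/\varepsilon_0)$ evaluations.*

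*Proof.* A feasible point $y$ of (2.3) has $\|h(y)-c\|\le2Ar^q$. By Lemma 2.1, it is within $8Ar^q/\gamma\le r/2$ of a point $w\in\mathcal T\cap Q$. Hence
$$f_Q(y)\ge f(w)-\Gamma r^q\ge f(x)-5\Gamma r^q .$$
If $\|y-x\|=r/2$, it follows that $F(y)>f(x)=F(x)$. Since $x$ is feasible, the ball constraint is inactive at the minimizer $y$. Moreover $\sigma_{\min}(\mathrm Dh_Q(y))\ge\gamma/2$. By the necessary optimality conditions, the expressions (1.1) for the pair $(F,h_Q)$ at $y$ are respectively zero and positive semidefinite.

Let $y'$ be the output, so that $\|y'-y\|\le8Ar^q/\gamma$. If $c=0$, the number of Newton steps follows from Lemma 2.1. In the other case no step is needed.

Now compare $(F,h_Q)$ at $y$ with $(f,h)$ at $y'$. The first derivatives differ by at most $Cr^p/\gamma$, and the second derivatives by at most $Cr^{p-1}/\gamma$. Both Jacobians have $\sigma_{\min}\ge\gamma/2$. On such matrices, the projector onto the kernel is $C/\gamma$-Lipschitz and the pseudo-inverse is $C/\gamma^2$-Lipschitz. The projectors therefore differ by at most $Cr^p/\gamma^2$. The multipliers are bounded by $C/\gamma$ and differ by at most $Cr^p/\gamma^3$. Substituting in (1.1),
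$$\|\operatorname{grad}_{\mathcal M_{y'}}f(y')\|\le\frac{Cr^p}{\gamma^2}\le\eta^p\le\varepsilon_1,\qquad \lambda_{\min}\big(\operatorname{Hess}_{\mathcal M_{y'}}f(y')\big)\ge-\frac{Cr^{p-1}}{\gamma^3}\ge-\eta^{p-1}\ge-\varepsilon_2 .\qquad∎$$

## 3 Trap-Descent algorithm

The algorithm maintains a box that its iterates cannot leave. To shrink the box, it samples the layer inside a few thin slabs and then descends below the values found there. This adapts the cut-and-flow and parallel-trap schemes of Bubeck and Mikulincer (2020). Lemma 2.4 lets us choose slabs that contain little of the layer.

### 3.1 Algorithm

Let $\rho_j=(4/5)^j$, let $J$ be the first index with $\rho_J<\eta$, and let $\mu_j=\Gamma r^p(1-\rho_j)$. For $j<J$, define $s_j=\theta\bar s_j$ and $n_j$ by
$$\begin{aligned}d\ge3:&\quad \bar s_j=\eta(\rho_j/\eta)^{\alpha/q},&& n_j=\lceil5(\rho_j/\eta)^\alpha\rceil,\\ d=2:&\quad \bar s_j=\max\{\eta,(\eta^p\rho_j^2)^{1/q}\},&& n_j=5 .\end{aligned}$$
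Put $s_J=r$. The sequence $(s_j)$ is nonincreasing, and $\eta\le\bar s_j\le\min\{\rho_j,\eta^{1/d}\}$ for $j<J$.

A *descent step* computes $y=\mathrm{Probe}(x,r)$. If $f(y)\le f(x)-3\Gamma r^q$, it sets $x\leftarrow y$. Otherwise $x$ is stalled by Lemma 2.2, and the algorithm stops and returns $\mathrm{Finish}(x)$.

**Algorithm 1 (Trap-Descent).** Given: a $\gamma$-regular level $c$.

1. Cover $U_0=[0,1]^n$ by cubes of half-side $\theta$. Restore a point of some nonempty $Z_Q$, and call the result $x$.
2. For $j=0,\dots,J-1$:
   - (a) Choose a cube $B=\prod_i[a_i,a_i+\rho_j]$ with $U_j\subset B\subset[0,1]^n$. Mark cells of side $s_j$ as in Lemma 2.4.
   - (b) For each axis $i$, consider the slabs orthogonal to it that are two cells thick. Among those with $i$th coordinate in $a_i+[\rho_j/5,2\rho_j/5]$, let $S_i^-$ have the fewest marked cells. Define $S_i^+$ likewise in $a_i+[3\rho_j/5,4\rho_j/5]$.
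   - (c) For each marked cell of these slabs that meets $U_j$, call $\mathrm{Probe}(z,s_j)$ at a point $z$ of the intersection. While some output $y$ satisfies $f(y)+\mu_j\|x-y\|_\infty<f(x)$, set $x\leftarrow y$.
   - (d) Perform $n_j$ descent steps.
   - (e) For each $i$, if $x_i\le a_i+\rho_j/2$, remove from $U_j$ all points above the lower face of $S_i^+$. Otherwise remove all points below the upper face of $S_i^-$. Call the remaining closed box $U_{j+1}$.
3. With $j=J$, carry out (c) for all grid cells of side $r$ that meet $U_J$. Then perform five descent steps.

By construction, the sides of $U_j$ have length at most $\rho_j$.

### 3.2 Trapping the iterates

Define $G_j(w,x)=f(w)-f(x)+\mu_j\|x-w\|_\infty$.

**Lemma 3.1.** *Throughout stage $j$, we have $x\in\mathcal T\cap U_j$ and*
$$G_j(w,x)>0\quad\text{for all }w\in\mathcal T\text{ with }0<\operatorname{dist}_\infty(w,U_j)\le2s_j.\tag{3.1}$$

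*Proof.* At the start, (3.1) is vacuous because $\mathcal T\subset U_0$.

Every update $x\leftarrow y$ during stage $j$ has $y\in\mathcal T$, $\operatorname{dist}_\infty(y,U_j)\le2s_j$ and $G_j(y,x)<0$. So (3.1) forces $y\in U_j$. The triangle inequality gives
$$G_j(w,y)\ge G_j(w,x)-G_j(y,x),$$
so the update preserves (3.1). For a descent step, $G_j(y,x)\le-3\Gamma r^q+2\mu_jr\le-\Gamma r^q$. Each descent step thus raises $G_j(w,\cdot)$ by at least $\Gamma r^q$, for every $w$.

Let $w\in\mathcal T\cap U_j$ lie in a cell probed in (c), with output $y$. Then $f(y)\le f(w)+\Gamma s_j^q$ and $\|y-w\|_\infty\le3s_j$. At the end of (c) we have $G_j(y,x)\ge0$, and hence
$$G_j(w,x)\ge-\Gamma s_j^q-3\mu_js_j\ge-4\Gamma s_j^q.\tag{3.2}$$

It remains to pass from $j$ to $j+1$. Step (e) keeps $x$ in the box. Let $w\in\mathcal T$ satisfy $0<\operatorname{dist}_\infty(w,U_{j+1})\le2s_{j+1}$. If $w\notin U_j$, then (3.1) applies, and $G_{j+1}\ge G_j$. Otherwise $w$ lies in a slab used in (e). Then (3.2) held after (c), and $\|x-w\|_\infty\ge\rho_j/10$ holds after (d).

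If $d\ge3$ or $s_j=r$, then $n_jr^q\ge5s_j^q$, so the descent steps make $G_j(w,x)$ positive. In the remaining case $r^p\rho_j^2=s_j^q/\theta$, and
$$G_{j+1}(w,x)\ge-4\Gamma s_j^q+(\mu_{j+1}-\mu_j)\frac{\rho_j}{10}=\Gamma s_j^q\Big(\frac1{50\theta}-4\Big)>0 .\qquad∎$$

**Lemma 3.2.** *Algorithm 1 calls $\mathrm{Finish}$ no later than step 3.*

*Proof.* In step 3, (3.2) holds with $s_J=r$ for every $w\in\mathcal T\cap U_J$. Five successful descent steps would give $G_J(w,x)>0$ for all these $w$. This is false for $w=x$. ∎

### 3.3 Worst-case complexity on a regular layer

**Theorem 3.3.** *Assume A1 and A2. Let $c$ be $\gamma$-regular, with $c=0$ or $\|c\|+\gamma^2\le\varepsilon_0$. Algorithm 1 returns an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP of (P) after at most*
$$C\gamma^{-4n/(p-1)}\eta^{-\alpha}+C\log\log(4/\varepsilon_0)$$
*evaluations of $f$ and $h$.*

*Proof.* Correctness follows from Lemma 3.2 and Proposition 2.5.

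Each range in (b) contains at least $\rho_j/(20s_j)$ slabs with no cell in common. By Lemma 2.4, each chosen slab has at most $C\theta^{-m}(\rho_j/s_j)^{d-1}$ marked cells. Counting a probe as one unit, stage $j$ therefore costs at most
$$C\theta^{-n}(\rho_j/\bar s_j)^{d-1}+C\log(2/\eta)+n_j .$$
For $d\ge3$, the identity $(1-\alpha/q)(d-1)=\alpha$ gives $(\rho_j/\bar s_j)^{d-1}=(\rho_j/\eta)^\alpha$. For $d=2$, we have $\rho_j/\bar s_j\le\eta^{-\alpha}\rho_j^{1-2/q}$. Both bounds decrease geometrically in $j$, and $J\le C\log(2/\eta)$. The stages thus cost at most $C\theta^{-n}\eta^{-\alpha}$ units in total.

Steps 1 and 3 add at most $C\theta^{-n}+C\log\log(1/r)$ units. By Lemma 2.2, a unit is at most $C\log\log(1/\theta)$ evaluations. Finally, $\theta^{-n}\log\log(1/\theta)\le C\gamma^{-4n/(p-1)}$. ∎

Under (LICQ), the level $0$ is $\gamma$-regular with $\gamma=\min\{\underline\sigma,\sqrt R\}$. This gives the following.

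**Corollary 3.4.** *Under A1, A2 and (LICQ), an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP can be computed with $\mathcal O(\eta^{-\alpha}+\log\log(4/\varepsilon_0))$ evaluations.*

## 4 Finding a regular layer

We now remove the need to know a regular level. We use Yomdin's bound on the near-critical values of a polynomial map (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 7).

**(Y2)** Let $g\colon\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $p$, and let $\ell_1\ge\dots\ge\ell_m\ge0$. Let $\Sigma$ be the set of points, in a ball of radius $t$, where the singular values satisfy $\sigma_i(\mathrm Dg)\le\ell_i$ for all $i$. For every $e>0$, the set $g(\Sigma)$ is covered by
$$C(n,m,p)\sum_{i=0}^m\ell_1\cdots\ell_i\,(t/e)^i$$
balls of radius $e$.

**Algorithm 2 (level search).** For $t=1/A,\ 1/(2A),\ 1/(4A),\dots$:

1. Set $\gamma=At^p$. Cover $[0,1]^n$ by a grid of cubes $Q$ of half-side $t$, and compute each $h_Q$.
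2. Form $W=\bigcup_Qh_Q\big(\{y\in Q:\sigma_{\min}(\mathrm Dh_Q(y))\le2\gamma\}\big)$.
3. If some $Q$ and $y\in Q$ satisfy $\operatorname{dist}(h_Q(y),W)>3\gamma t$ and $\|h_Q(y)\|\le\varepsilon_0-2\gamma t$, return $c=h(y)$ and $\gamma$.

**Proposition 4.1.** *Assume A1–A3 and $p>d$, and write $V=V(\varepsilon_0)$. Algorithm 2 stops after at most $CV^{-n/(p-d)}$ evaluations. It returns a $\gamma$-regular level $c$ with $\|c\|+\gamma^2\le\varepsilon_0$ and $\gamma\ge V^{p/(p-d)}/C$.*

*Proof.* By (2.1), the models approximate $h$ within $\gamma t$ and $\mathrm Dh$ within $\gamma$. Also $\gamma\le t\le1$.

A returned level is attained by $h$, and satisfies $\operatorname{dist}(c,W)>2\gamma t$ and $\|c\|+\gamma t\le\varepsilon_0$. Let $\|h(x)-c\|\le\gamma^2\le\gamma t$. Then $x\in\mathcal C$, so $x$ lies in a grid cube $Q'$, and $\|h_{Q'}(x)-c\|\le2\gamma t$. Hence $h_{Q'}(x)\notin W$. This gives $\sigma_{\min}(\mathrm Dh_{Q'}(x))>2\gamma$, so $\sigma_{\min}(\mathrm Dh(x))\ge\gamma$. Thus $c$ is $\gamma$-regular.

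To bound the stopping time, apply (Y2) to each $h_Q$ on the ball circumscribed about $Q$, with $\ell_1=\dots=\ell_{m-1}=2K$, $\ell_m=2\gamma$ and $e=\gamma t$. Each cube contributes at most $C\gamma^{1-m}$ balls of radius $\gamma t$. The $4\gamma t$-neighborhood of $W$ therefore has volume at most
$$Ct^{-n}\gamma^{1-m}(\gamma t)^m\le Ct^{p-d}.$$

Suppose $t^{p-d}\le V/C$ for a large enough $C$. Then this volume is less than $V$, and $3\gamma t\le\varepsilon_0/2$ because $V\le\varepsilon_0$. By the definition of $V$, some $y\in\mathcal C$ has $\|h(y)\|\le\varepsilon_0/2$ and $\operatorname{dist}(h(y),W)>4\gamma t$. This point passes the test in step 3.

So the algorithm stops with $t\ge V^{1/(p-d)}/C$, having used at most $Ct^{-n}$ evaluations. ∎

**Theorem 4.2 (complexity without LICQ).** *Assume A1–A3 with $p>d\ge2$. Algorithm 2 followed by Algorithm 1 returns an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP of (P) after at most*
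$$C\,V(\varepsilon_0)^{-6n/(p-d)}\max\big\{\varepsilon_1^{-\alpha/p},\ \varepsilon_2^{-\alpha/(p-1)}\big\}$$
*evaluations of $f$ and $h$, where $C$ depends only on $n,p,K$. The method is deterministic, evaluates no derivatives, and does not need to know $V(\varepsilon_0)$.*

*Proof.* Insert the bound on $\gamma$ from Proposition 4.1 into Theorem 3.3. Since $p\ge3$, we have $4p/(p-1)\le6$. The cost of Algorithm 2 is absorbed, and so is the term $\log\log(4/\varepsilon_0)$, because $V(\varepsilon_0)\le\varepsilon_0\le1$. ∎

**Corollary 4.3.** *Let $f$ and $h$ be $C^\infty$, with $h$ as in Proposition 1.1. For every $\delta>0$, an $(\varepsilon,\varepsilon,\varepsilon)$-SOCP can be computed with $\mathcal O(\varepsilon^{-\delta})$ evaluations.*

*Proof.* We have $V(\varepsilon)\ge\varepsilon^k/C$ with $k$ independent of $p$, and $\alpha\le d-1$. The exponent of $1/\varepsilon$ in Theorem 4.2 is at most $6nk/(p-d)+(d-1)/(p-1)$, which is below $\delta$ for large $p$. ∎

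**Remark 4.1.** If $d<2$, append one or two variables $u\in\mathbb R^2$, each constrained to a circle, on which $f$ does not depend. A SOCP of the enlarged problem yields one of (P), and a polynomial lower bound on $V$ is preserved. Corollary 4.3 therefore holds for all $d\ge0$.

## 5 Lower bounds

In this section an evaluation may return all derivatives of $f$ and $h$ at the query point.

Fix a $C^\infty$ map $h$ satisfying A1 and (LICQ), whose feasible set is diffeomorphic to the torus of dimension $d\ge2$. A product of circles is one example. Examples exist for every $m\ge1$, since the torus embeds in $\mathbb R^{d+1}$. Take $R$ so small that the nearest-point projection onto $\mathcal M$ is smooth near $\mathcal C$ and is a local diffeomorphism on each layer.

**Theorem 5.1.** *For every $p\ge2$ there is $K$ with the following property. Let $\delta>0$ and let $\eta>0$ be small enough. Every deterministic algorithm that finds an $(R,\eta^p,\eta^{p-1})$-SOCP for all $C^\infty$ functions $f$ satisfying A2 needs at least $\eta^{-\alpha+\delta}$ evaluations on one of them.*

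The proof is in Appendix B. The next result shows that the exponent of $1/V$ in Theorem 4.2 cannot, in general, be taken below $(n-1)/(p+2)$.

**Proposition 5.2.** *Let $m=2$, $f=0$ and $\varepsilon_0=R=1/2$. There are $K,C$ such that, for all small $t>0$, every deterministic algorithm needs at least $t^{1-n}/C$ evaluations on some instance satisfying A1, A2 and $V(\varepsilon_0)\ge t^{p+2}/C$.*

*Proof.* Let $o$ be the center of the unit cube, and let $\chi$ be a nonzero smooth radial bump supported in the open unit ball. For $\|a-o\|=1/4$, set
$$h(x)=\big(16\|x-o\|^2-1,\ t^q\chi((x-a)/t)\big).$$
In the variable $u=(x-a)/t$, the map $(h_1/t,h_2/t^q)$ converges locally in $C^1$ to $(32\langle a-o,u\rangle,\chi(u))$, which has rank two somewhere. Hence $V(\varepsilon_0)\ge t^{q+1}/C$.

Every SOCP has a Jacobian of rank two, so it lies within $t$ of $a$. There are at least $t^{1-n}/C$ choices of $a$ for which these balls are disjoint. Answer all queries as if $h_2=0$. If the queries and the output are fewer than the balls, one ball contains none of them, and the algorithm fails on the corresponding instance. ∎

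## 6 Conclusion and discussion

For smooth problems with compact $\mathcal C$, second-order points in the sense of Definition 1.1 can be found without any regularity of the feasible set as a whole. If $V$ decays at most polynomially, the number of evaluations grows more slowly than every power of $1/\varepsilon$. With $p>d$ Lipschitz derivatives and fixed $\varepsilon_0$, the optimal deterministic exponent of $1/\eta$ is $\alpha$, whether or not (LICQ) holds.

Several questions remain open. The upper and lower exponents agree in the standard scaling $\varepsilon_2=\varepsilon_1^{(p-1)/p}$. For finite $p$ and $\varepsilon_1=\varepsilon_2$, we only place the exponent between $\alpha/p$ and $\alpha/(p-1)$. We have not determined the best power of $V$, and without (LICQ) we have no bound for $p\le d$. It would also be useful to know whether an inexpensive local method, run on a well-chosen layer, retains part of these guarantees.

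## Appendix A. Related work

### Second-order points under equality constraints

Dimou and O'Neill (2026) improve the bound of Goyens et al. (2022) to $\mathcal O(\max\{\varepsilon_0^{-1},\varepsilon_1^{-3/2},\varepsilon_2^{-3}\})$. They assume Lipschitz Hessians and linearly independent constraint gradients, and they target the Lagrangian conditions. He et al. (2023) reach the Lagrangian conditions without a constraint qualification, at the higher cost shown in Table 1. Goyens and Grapiglia (2026) study approximate KKT points under a Polyak–Łojasiewicz condition on the constraints.

Without constraints, regularization methods of order $p$ need $\mathcal O(\eta^{-(p+1)})$ evaluations (Cartis et al., 2017). Gutman and Lobo (2026) carry such methods over to manifolds equipped with a retraction. For equal tolerances, this rate is never better than $\varepsilon^{-1}$. Our exponent $\alpha$ is smaller than both $p+1$ and $d-1$.

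### Stationary points in fixed dimension

Vavasis (1993) showed that a bounded domain of fixed dimension allows smaller exponents. Bubeck and Mikulincer (2020) introduced cut-and-flow and trapping, and Hollender and Zampetakis (2025) sharpened the latter. Zhou et al. (2026) use higher smoothness to find first-order points on $[0,1]^d$ from about $\varepsilon_1^{-(d-1)/(p+1)}$ function values. For $d=2$, this is the exponent we obtain. Section 3 takes its overall design from these works, and its acceptance test is the order relation of Ekeland (1974).

The preprints arXiv:2612.42959, 2612.44190 and 2612.46252 also study first-order stationarity in fixed dimension, and the first two include deterministic lower bounds. In view of them, we claim no priority for the value of the exponent when $p=2$. The works in this subsection concern a known Euclidean domain. Here the domain is accessible only through $h$ and may be singular.

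Our lower bound belongs to the tradition of adversaries for local search (Llewellyn et al., 1989). Its multiscale path is inspired by strategies for the angel game (Kutz, 2005; Bollobás and Leader, 2006). It is chosen by conditional expectations, as in Erdős and Selfridge (1973).

### Generic regularity

That almost every perturbation of the constraints restores a qualification condition is classical (Spingarn and Rockafellar, 1979; see also Bolte et al., 2018). The volume estimate in Proposition 4.1 is Yomdin's argument for the quantitative Sard theorem. Donaldson (1996) used such estimates to select quantitatively regular values. What we add is a search that certifies such a level, and an optimization method whose cost on that level grows only like $\gamma^{-\mathcal O(n/p)}$.

## Appendix B. Proof of Theorem 5.1

We first hide the end of a descending path in a weighted grid, and then interpolate the grid values without creating other second-order points. Apart from $d,p,q,\alpha,\eta$, the notation here is independent of Sections 2–4.

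Fix an integer $L\ge1$, and let $B\ge4$ be a large power of two. Set $M=B^L$, $\kappa=\log_2M$, and
$$(\ell_0,H)=\begin{cases}(40,\ \lceil M^\alpha\rceil),&d\ge3,\\ (40M^{1/p},\ M),&d=2.\end{cases}$$
In both cases $H\ge M$. On the cycle $\mathbb Z/M\mathbb Z$, give the edge $\{i-1,i\}$ the length $\ell_0\gcd(i,M)$. The total length is $\Omega=\ell_0M(1+\kappa/2)$. The *grid* is the product of $d$ such cycles, viewed inside the torus $(\mathbb R/\Omega\mathbb Z)^d$.

A function $F$ on the vertices is *admissible* if $|F(w)-F(w')|\le4\ell^q$ across every edge $\{w,w'\}$ of length $\ell$. A vertex $w$ is a *sink* if no such edge has $F(w')\le F(w)-\ell$.

### B.1 A path that avoids obstacles

Consider the following game. At each integer time $t\ge0$, an opponent announces finitely many obstacles $(u,w,\varrho)$, with $u\ge t+3$, $w\in\mathbb R^{d-1}$ and $\varrho>0$. We build a curve $y\colon[0,\infty)\to\mathbb R^{d-1}$, whose restriction to $[0,t]$ must be fixed before these announcements.

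An obstacle is *hit* if $\|y(u)-w\|_\infty\le\varrho$ modulo $M$. Its *rank* is the largest $k\le L$ with $u-t\ge3B^k$. A *$k$-interval* is an interval $[jB^k,(j+1)B^k)$ with $j$ an integer.

**Lemma B.1.** *There are $c_1=c_1(d,L)>0$ and a strategy that produces a $\frac12$-Lipschitz curve in the sup norm, with the following property. No obstacle is hit, provided that for every $k$ and every $k$-interval $I$, the obstacles of rank $k$ with $u\in I$ satisfy*
$$\sum(\varrho/B^k)^{d-1}\le c_1.\tag{B.1}$$

*Proof.* Take
$$y(u)=\sum_{k=0}^L\sum_{j\ge2}\xi_{k,j}\,\big(1-|u/B^k-j|\big)_+,\qquad\xi_{k,j}\in\big[0,B^k/(2L+2)\big]^{d-1}.$$
Every such curve is $\frac12$-Lipschitz. We fix $\xi_{k,j}$ at time $(j-2)B^k$, after the announcements made at that time. Coefficients not yet fixed are regarded as independent and uniform.

The *risk* of an obstacle is the conditional probability that it is hit. The *load* of a $k$-interval $I$ is the total risk of the obstacles of rank at least $k$ with $u\in I$. A coefficient $\xi_{k,j}$ affects two $k$-intervals. We choose its value so that each of their loads at most doubles. This is possible because each new load has expectation equal to the old one, so the two ratios have expected sum at most two. A zero load stays zero almost surely.

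The coefficients of level $k$ that affect the $k$-interval containing $u$ are fixed at times in $(u-3B^k,u-B^k]$. For different $k$ these windows are disjoint, with larger $k$ first. Every obstacle counted in the load of a $k$-interval $I$ is announced before either of its two coefficients is fixed.

Let $\vartheta_k$ be the supremum of the loads of $k$-intervals just after their second coefficient is fixed, and let $\vartheta_{L+1}=0$. Consider $I$ just before its first coefficient is fixed. The obstacles of higher rank contribute at most $\vartheta_{k+1}$, since their risks have not changed since the parent interval was completed.

For an obstacle of rank $k$, one of the two unfixed coefficients has weight at least $\frac12$ at $u$. Conditioning on all other coefficients, its risk is at most $(8(L+1)\varrho/B^k)^{d-1}$. Therefore
$$\vartheta_k\le4\big(\vartheta_{k+1}+(8L+8)^{d-1}c_1\big).$$
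For small $c_1$, this gives $\vartheta_0<1$. Once the coefficients of level $0$ are fixed, each risk equals $0$ or $1$, so no obstacle is hit. ∎

### B.2 A discrete adversary

**Lemma B.2.** *Let $B$ be large in terms of $d,p,L$. Suppose a deterministic procedure adaptively requests the values of $F$ on at most $H/(2B^d)-1$ sets, each of at most $5^d$ vertices. Then there is an admissible $F$, with $|F|\le C(d)\,\Omega^q$, for which no requested vertex is a sink.*

*Proof.* **The path.** With $y$ built as in Lemma B.1, let
$$z(t)=\big(t,\ t+\lfloor y_1(t)\rfloor,\ \dots,\ t+\lfloor y_{d-1}(t)\rfloor\big)\bmod M,\qquad t=0,\dots,H.$$
Before reduction modulo $M$, each coordinate increases by $0$, $1$ or $2$ per step and takes each value at most twice. Join $z(t)$ to $z(t+1)$ by a coordinatewise increasing path $\pi_t$. Let $S(t)$ be the total length of $\pi_0,\dots,\pi_{t-1}$.

Call a residue *good* if, for every $k\ge1$, the next $k$ edges of the cycle have total length at most $12d\kappa\ell_0k$. The mean edge length is at most $\kappa\ell_0$. By the maximal ergodic inequality for the cyclic shift, at most $M/(12d)$ residues are not good.

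Call $t$ good if all coordinates of $z(t)$ are good. During $0\le t<H$, each coordinate occupies a given residue at most $6H/M$ times. Hence at least $H/2$ of these times are good.

**The schedule.** Put $\Delta=B^d$ and $t_0=0$. The $i$th requested set is received at time $t_{i-1}$. It is answered at the first good time $t_i\ge t_{i-1}+\Delta$. Each interval $[t_{i-1},t_i)$ contains at most $\Delta$ good times, so all requests are answered before time $H$.

For a vertex $v$ answered at $t_i$ and for $t>t_i$, let $Q(v,t)$ be the dyadic block containing $v$ with the smallest side $2^k\ge1$ such that
$$(\ell_02^k)^q\ge S(t)-S(t_i).$$
Sides are counted in vertices, and the block is the whole grid if $2^k\ge M$. A vertex requested several times receives one block per request. Let $U_t$ be the grid with all blocks $Q(v,t)$ removed. The sets $U_t$ decrease with $t$.

Since $t_i$ is good, $S(t)-S(t_i)\le24d^2\kappa\ell_0(t-t_i)$. The side of $Q(v,t)$ is therefore at most $\beta(t-t_i)-2$, where
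$$\beta(\tau)=C\kappa\big(1+(\tau/\ell_0^p)^{1/q}\big)$$
for a suitable $C=C(d)$. We will use the estimate
$$\tau\,\beta(\tau)^{d-1}\le C\kappa^{d-1}\min\{\tau,M\}^{d-1}\qquad(1\le\tau\le3H).\tag{B.2}$$
For $d=2$, it holds because $\beta\le C\kappa$ on this range. For $d\ge3$, it follows from $1/\alpha=1/q+1/(d-1)\le1$ and $H\le2M^\alpha$.

**Avoiding the blocks.** We arrange that $\pi_t\subset U_{t+1}$ for all $t<H$. When $v$ is received at time $t_{i-1}$, announce the obstacles
$$\big(u,\ (v_2-u,\dots,v_d-u),\ 8\beta(u-t_{i-1})\big)$$
for all integers $u\equiv v_1\pmod M$ with $\Delta/2\le u-t_{i-1}\le2H$.

Suppose $\pi_t$ meets $Q(v,t+1)$, and let $\tau=t-t_{i-1}\ge\Delta$. Then $\|z(t)-v\|_\infty\le\beta(\tau)$ modulo $M$, and $\beta(\tau)\le\tau/2$ for large $B$. Choose $u\equiv v_1$ with $|u-t|\le\beta(\tau)$. Since $y$ is $\frac12$-Lipschitz, $y(u)$ is within $4\beta(\tau)\le8\beta(u-t_{i-1})$ of the center of the corresponding obstacle. That obstacle is hit. So it suffices to verify (B.1).

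An obstacle of rank $k$ is announced at most $\tau_k$ steps in advance, where $\tau_k=3B^{k+1}$ for $k<L$ and $\tau_L=3H$. If there is any such obstacle, then $\tau_k\ge\Delta/2$. At most $4\tau_k/\Delta$ requests then contribute obstacles of rank $k$ to a given $k$-interval, and each vertex of a request contributes at most one. By (B.2), the sum in (B.1) is at most
$$C\,\frac{\tau_k}{\Delta}\Big(\frac{\beta(\tau_k)}{B^k}\Big)^{d-1}\le\frac{C(\kappa B)^{d-1}}{\Delta}=\frac{C\kappa^{d-1}}{B}.$$
This is below $c_1$ for large $B$.

**The values.** Let $\operatorname{dist}_{U_t}$ be the weighted graph distance inside $U_t$, with value $+\infty$ where it is undefined. Set
$$g_t(w)=\operatorname{dist}_{U_t}(w,z(t))-2S(t),\qquad F=\min_{0\le t\le H}g_t.$$
A vertex answered at $t_i$ lies outside $U_t$ for all $t>t_i$. Its value is thus determined at time $t_i$, and we give that value as the answer. Moreover, $-2S(H)\le F\le d\Omega$ and $S(H)\le C\Omega H/M\le C\Omega^q$.

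Let $F(w)=g_t(w)$. If $w\ne z(t)$, the next vertex on a shortest path to $z(t)$ shows that $w$ is not a sink. If $w=z(t)$ with $t<H$, then $g_{t+1}(w)\le S(t+1)-S(t)-2S(t+1)<g_t(w)$, a contradiction. So the only possible sink is $z(H)$. It lies in $U_H$ and was therefore never requested.

For admissibility, let again $F(w)=g_t(w)$, and let $w'$ be joined to $w$ by an edge of length $\ell$. If $w'\in U_t$, then $F(w')\le F(w)+\ell$.

Otherwise, choose a block $Q(v,t)\ni w'$ whose answer time $t_i$ is smallest. Then $w'\in U_{t_i}$. The edge crosses the boundary of this block. If the block has side $2^k$, then $\ell\ge\ell_02^k$, and so $S(t)-S(t_i)\le\ell^q$. Inside $U_{t_i}$ we may go from $w'$ to $w$, then to $z(t)$, and then back along the path to $z(t_i)$. Hence
$$F(w')\le g_{t_i}(w')\le F(w)+\ell+3\big(S(t)-S(t_i)\big)\le F(w)+4\ell^q.\qquad∎$$

### B.3 Smooth interpolation

In this subsection constants depend only on $d$ and $p$. For a point $x$ of the torus, let $v(x)$ be a nearest vertex.

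**Lemma B.3.** *There is $\zeta>0$ such that each admissible $F$ determines a $C^\infty$ function $\Phi$ on $(\mathbb R/\Omega\mathbb Z)^d$ with the following properties.*

1. *$\|\mathrm D^q\Phi\|\le C$ and $|\Phi|\le\max|F|+C\Omega^q$.*
2. *Near $x$, $\Phi$ depends only on the values of $F$ at the $5^d$ vertices within two steps of $v(x)$ in each coordinate.*
3. *If $\|\nabla\Phi(x)\|\le\zeta$ and $\nabla^2\Phi(x)\succeq-\zeta\,\mathrm{Id}$, then $v(x)$ is a sink.*

*Proof.* Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Fix also a smooth even function $\omega$ with $\omega(x)=x^2$ for $|x|\le\frac12$, $\omega(x)=|x|$ for $|x|\ge1$, and $\omega'>0$ on $(0,\infty)$.

On an edge $[0,\ell]$ of the cycle, give its two endpoints the weights $1-\chi(x/\ell)$ and $\chi(x/\ell)$. This defines a smooth partition of unity $(\varphi_k)$ indexed by the nodes of the cycle. Let
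$$G(x)=\sum_vF(v)\prod_j\varphi_{v_j}(x_j).$$
At each vertex that is not a sink, select by a fixed rule an *exit*, that is, an edge along which $F$ drops by at least the edge length.

**Profiles along grid lines.** On an edge $[0,\ell]$ with end values $F_0$ and $F_0+a$, let $\bar a$ be the point of $[8-\ell,\ell-8]$ nearest to $a$. Consider
$$F_0+\min\{x,\ \bar a+\ell-x\}+(a-\bar a)\chi(x/\ell).$$
This function rises with slope at least $1$ to a peak in $[4,\ell-4]$, and then falls with slope at most $-1$. Along a grid line, in a coordinate centered at a vertex $v$, it equals $F(v)+|x|$ for $|x|\le4$.

We remove the corners as follows. Suppose the line contains the exit of $v$, and orient it so that the exit is $[0,\ell]$. The function equals $F(v)+8-x$ on $[4,12]$. Replace it on $[-1,12]$ by $F(v)$ plus a fixed smooth function with negative derivative, equal to $-x$ on $[-1,1]$ and to $8-x$ on $[11,12]$. At all remaining vertices and peaks, replace the absolute value by $\omega$.

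This gives a smooth function $E_\Lambda$ on each grid line $\Lambda$. With $R_\Lambda=E_\Lambda-G|_\Lambda$, we have:

- (a) Within $\frac12$ of a vertex $v$, $E_\Lambda=F(v)\pm x$ if $\Lambda$ contains the exit of $v$, and $E_\Lambda=F(v)+x^2$ otherwise.
- (b) At distance at least $\frac12$ from the vertices, $|E_\Lambda'|\ge1/C$ or $E_\Lambda''=-2$.
- (c) The derivatives of $R_\Lambda$ of orders $1,\dots,q$ are bounded by $C$.
- (d) If parallel lines $\Lambda,\Lambda'$ are joined by edges of length $\ell'$, then $|R_\Lambda-R_{\Lambda'}|\le C\ell'^q$.

For (c) and (d), note that $R_\Lambda$ equals $\min\{x,\bar a+\ell-x\}-\bar a\chi(x/\ell)$ up to the bounded corner modifications. Here $|\bar a|\le\ell$, and $\bar a$ changes by at most $8\ell'^q$ from $\Lambda$ to $\Lambda'$.

Write $\Lambda_j$ for the fixed $j$th coordinate of a line, and define
$$\Psi(x)=G(x)+\sum_i\ \sum_{\Lambda\parallel e_i}R_\Lambda(x_i)\prod_{j\ne i}\varphi_{\Lambda_j}(x_j).$$
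Let $\rho_j$ be the distance from $x_j$ to the nearest node. We claim that
$$\|\mathrm D^q\Psi\|\le C,\qquad|\partial_j^k\Psi|\le C(1+\rho_j)^{q-k}\quad(k=1,2).\tag{B.3}$$
Terms in which some $R_\Lambda$ is differentiated are bounded by (c). For the other terms of a derivative of order $k$, let $\ell$ be the shortest of the cycle edges containing a differentiated coordinate. Since the weights sum to one, only differences across that edge appear. By admissibility and (d), these terms are at most $C\ell^{q-k}$. They vanish unless that coordinate lies in the middle third of its edge. This proves (B.3).

**A penalty away from the grid lines.** On each edge $[0,\ell]$ of the cycle, let
$$\tilde\rho(x)=\frac\ell2-\frac\ell4\,\omega(4x/\ell-2),\qquad b=\tilde\rho^2(1+\tilde\rho^2)^{(q-2)/2}.$$
The function $\tilde\rho$ is comparable to the distance $\rho$ to the nodes, and equals it outside the middle half of the edge. So $b$ is smooth and comparable to $\rho^2(1+\rho)^{q-2}$, and $|b^{(k)}|\le C(1+b)(1+\rho)^{-k}$ for $k\le q$.

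For $\rho\le\frac12$, $b$ increases away from the node and $|b'|\ge2\rho$. For $\rho\ge\frac12$,
$$|b'|\ge\rho^{q-1}/C\qquad\text{or}\qquad b''\le-\rho^{q-2}/C.\tag{B.4}$$
The second alternative holds within $\ell/C$ of the midpoint, where $\tilde\rho''=-8/\ell$ and $\tilde\rho'$ is small. The first holds elsewhere.

Write $b_j=b(x_j)$. For a large constant $\Theta$, set
$$P=\sum_{i<j}\frac{b_ib_j}{1+b_i+b_j},\qquad\Phi=\Psi+\Theta P.$$
By the Leibniz rule, a derivative of the $(i,j)$ term, of order $k$ in $x_i$ and $l$ in $x_j$, is at most
$$C(1+\min\{\rho_i,\rho_j\})^q(1+\rho_i)^{-k}(1+\rho_j)^{-l}.$$
Together with (B.3), this gives property 1. Property 2 holds because the germ at $x$ involves only the values and exits of vertices within one step of $v(x)$ in each coordinate.

Each term of $P$ is concave in each $b_j$. Hence
$$\partial_jP=w_j\,b'(x_j),\qquad\partial_j^2P\le w_j\,b''(x_j),\qquad\text{where }w_j=\sum_{i\ne j}\frac{b_i(1+b_i)}{(1+b_i+b_j)^2}.$$

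**Locating second-order points.** Let $x$ satisfy the hypothesis of property 3, with $\zeta\le1$. Choose $i$ such that $\rho_i$ is largest.

Suppose first that $\rho_i\ge\frac12$. Then $w_j\ge1/C$ for every $j\ne i$. If $\rho_j\ge\frac12$, then (B.3) and (B.4) give $|\partial_j\Phi|>1$ or $\partial_j^2\Phi<-1$ once $\Theta$ is large. Hence $\rho_j<\frac12$, and $|\partial_j\Phi|\le1$ forces $\rho_j\le C/\Theta$.

It follows that $w_i\le C\Theta^{-2}(1+b_i)^{-2}$. By (a), the terms of $\Psi$ that come from lines not parallel to $e_i$ have $x_i$-derivatives at most $C/\Theta$. For the nearest line $\Lambda$ parallel to $e_i$, we obtain
$$|\partial_i\Phi-E_\Lambda'|\le C/\Theta,\qquad\partial_i^2\Phi\le E_\Lambda''+C/\Theta.$$
This contradicts (b) if $\Theta$ is large and $\zeta$ is small. We now fix $\Theta$.

Therefore all $\rho_j<\frac12$. Suppose $v(x)$ has an exit, say along axis $k$. In coordinates centered at $v(x)$, (a) gives
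$$\Psi=F(v(x))\pm x_k+\sum_{j\ne k}x_j^2 .$$
For $j\ne k$, both $2x_j$ and $\partial_jP$ have the sign of $x_j$, so $|x_j|\le\zeta/2$. Then $w_k\le C\zeta^2$, and $|\partial_k\Phi|\ge1-C\Theta\zeta^2>\zeta$ for small $\zeta$. This contradiction shows that $v(x)$ is a sink. ∎

### B.4 Conclusion of the proof

Given $\Phi$, put $\tilde\Phi(u)=\Omega^{-q}\Phi(\Omega u)$ on $(\mathbb R/\mathbb Z)^d$. For $F$ as in Lemma B.2, both $\tilde\Phi$ and $\mathrm D^q\tilde\Phi$ are bounded by a constant. The intermediate derivatives are bounded as well, since each has mean zero on the torus.

Let $\Pi$ be the nearest-point projection onto $\mathcal M$, followed by a diffeomorphism onto $(\mathbb R/\mathbb Z)^d$. Let $f$ be $\tilde\Phi\circ\Pi$ multiplied by a fixed cutoff equal to one near $\mathcal C$. Then $f$ is $C^\infty$ and satisfies A2, with $K$ depending only on $h$ and $p$.

On the layers in $\mathcal C$, the map $\Pi$ is a local diffeomorphism with uniform bounds. By the chain rule, every $(R,\eta^p,\eta^{p-1})$-SOCP $x$ satisfies
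$$\|\nabla\tilde\Phi(\Pi x)\|\le C\eta^p,\qquad\nabla^2\tilde\Phi(\Pi x)\succeq-C\eta^{p-1}\,\mathrm{Id}.$$
If $\Omega\eta$ is below a small constant, Lemma B.3 shows that $v(\Omega\,\Pi x)$ is a sink. Choose the largest power of two $B$ for which this smallness condition holds. Then $\Omega$ is comparable to $1/\eta$, with constants depending on $L$.

By property 2, each evaluation of $f$ can be answered by requesting $5^d$ values of $F$. Count the output as one more evaluation. By Lemma B.2, a correct algorithm must make more than $H/(2B^d)-2$ evaluations on some instance.

Both for $d=2$ and for $d\ge3$, the definitions give $H\ge(\Omega/\log\Omega)^\alpha/C$ and $B^d\le\Omega^{d/L}$. Taking $L>d/\delta$ yields at least $\eta^{-\alpha+\delta}$ evaluations for all small $\eta$. ∎
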